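# Nonexistence of Equilibria and a Gaussian Dichotomy in Mean Field Games with Individual-State Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field games of scalar diffusions with additive control, in which each agent observes its own state through a smooth sensor $h$ in white noise. The prior has a density $p$ with moments of all orders. Suppose that $p$, $hp$, $h^2p$ and $p'$ are linearly independent. For every sufficiently short horizon $T$, with a control bound proportional to $1/T$, we construct a cost for which no equilibrium exists in observation-adapted controls. The cost is smooth in the states and quadratic in the control, and its coupling is monotone and arbitrarily weak. In these games the least Nash error of a common control law, against deviations using the observations of all $N$ agents, has exact order $N^{-1/2}$. For zero drift and $h(x)=x$ this yields a dichotomy. If the prior is Gaussian, then for every horizon, control bound and smooth bounded state cost there is an equilibrium with Nash error $O(1/N)$. For every other such prior, existence and the rate $o(N^{-1/2})$ both fail in some game.

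## 1. Introduction

A mean field game (MFG) with completely observed states, nondegenerate noise, smooth bounded data and a quadratic control cost has an equilibrium in feedback form, whatever the initial distribution. We refer to [9], [11] for the origins of the theory and to [10] for general existence results. The noise smooths the value function, so an agent never has to randomize between two best responses.

Şen and Caines [17] extended the nonlinear theory to agents who see their own states only through noise; the linear quadratic Gaussian case goes back to [8]. They take the solution of the Zakai equation as the state, obtain an equilibrium by contraction, and state an $\epsilon$-Nash theorem in which the deviating agent has access to all observations. For identically distributed initial states their rate is $N^{-1/2}$. Their assumptions (A0)–(A6) concern the data. The remaining ones mostly concern the unknown solution, and include a $C^{1,2}$ solution of the Hamilton–Jacobi–Bellman (HJB) equation on a space of densities, a Lipschitz best response and a small gain condition. It is natural to ask whether this second group can be dropped when the sensor is informative and the coupling is weak and monotone, and whether the rate can be improved.

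We answer both questions in the negative. Suppose that the prior density $p$ has all moments and that $p,hp,h^2p,p'$ are linearly independent. On every sufficiently short horizon, with a correspondingly large control set, we construct games which satisfy the assumptions on the data and have no observation-adapted equilibrium (Theorem 4.6). In these games the best common control law has Nash error of exact order $N^{-1/2}$ against arbitrary deviations adapted to all observations (Theorem 5.1). For an integrator with a linear sensor, the independence condition says precisely that $p$ is not Gaussian. In that model, solvability for all costs, horizons and control bounds therefore characterizes the Gaussian priors (Theorem 6.2).

Existence theorems for partially observed MFG are available for other classes of strategies. Saldi, Başar and Raginsky [16] work in discrete time and allow randomized policies. Zhang, Zhang and Yao [20] obtain weak equilibria within a compact class of Lipschitz functions of the current observation. For a single agent, Fleming and Pardoux [4] obtain optimal controls by enlarging the admissible class, and the HJB equation is treated in the viscosity sense in [5]. The closest negative result known to us is that of Beneš, Karatzas and Rishel [1], who exhibit a control problem with an unknown control gain and no observation-adapted optimal law. Here the control is additive with a strongly convex cost, and the dynamics, sensor and prior are prescribed in advance. If the sensor is uninformative, it is not surprising that a population may be unable to split between two equally good options. Our result covers injective sensors and priors arbitrarily close to a Gaussian.

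The proof rests on a comparison of scales. Over a short time $t$, the observation moves the filter by $\sqrt t$ in the direction $hp$ and by $t$ in the direction $h^2p$, while the control moves it by $t$ in the direction $p'$. We design a cost under which the agent should go either left or right at full speed, and under which hesitating until time $t$ costs a multiple of $t$. We then tune three parameters so that the difference between the values of the two options is $o(t)$ at time $t$. An optimal agent must then choose at time zero, when it has observed nothing.

This tuning has to be exact at all small time scales, and the values involved are not explicit, since rare observations make an optimal agent change course. We derive a recursion over dyadic times, control its nonlinear term by hypercontractivity, and remove its three nondecaying Hermite modes by Brouwer's theorem. The last device is borrowed from blow-up constructions for parabolic equations [2], [13]; see also [3] for the Burgers equation with transverse viscosity, which our reduced problem resembles.

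Section 2 defines the game and Section 3 expands the completely observed problem for small times. Section 4 contains the construction and the main result. Section 5 treats the finite population, Section 6 the linear sensor, and Section 7 the differentiability of the value function. Section 8 concludes.

We write $C_b^\infty$ for the smooth functions which are bounded together with each derivative, $\|\cdot\|_{C^3}$ for the supremum norm of derivatives up to order three, and $\mathcal E(\cdot)$ for the stochastic exponential. For functions of $\zeta\in\mathbb R$, $\|\cdot\|_k$ is the $L^k$ norm under the standard Gaussian measure. For functions of time, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. We set $\operatorname{sgn}0=1$.

## 2. The Partially Observed Game with Uniform Agents

For $1\le i\le N$, the state and observation of agent $i$ satisfy
$$
dz_i=(b(z_i)+u_i)\,dt+\sigma\,dw_i,\qquad dy_i=h(z_i)\,dt+d\nu_i,\qquad y_i(0)=0,
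$$
where $u_i(t)\in[-M,M]$. The initial states and the Brownian motions $w_i,\nu_i$ are all independent. The cost of agent $i$ is
$$
J_i^N=\mathbb E\Big[\int_0^T\Big(\tfrac12u_i^2+\frac1N\sum_{j=1}^NK(t,z_i,z_j)\Big)dt+g(z_i(T))\Big].
$$
We assume the following throughout.

- **(H0)** $\sigma>0$, and the initial states have a common density $p$ with finite moments of all orders.
- **(H1)** $b\in C_b^\infty$ and $h'\in C_b^\infty$.
- **(H2)** $g\in C_b^\infty$. The function $K(t,x,x')$ and each of its derivatives in $(x,x')$ are bounded and uniformly Lipschitz in $t$.

By Itô's formula, $g$ is equivalent up to a constant to the running cost $(b+u)g'+\frac12\sigma^2g''$. The model therefore satisfies (A0)–(A6) of [17], with a time-varying cost as permitted in Section 2 of that paper.

We use the reference probability formulation. Under $\tilde{\mathbb P}$, all of $z_i(0),w_i,y_i$ are independent and the $y_i$ are Brownian motions. The physical measure has density $\prod_i\mathcal E(\int h(z_i)dy_i)_T$. Let $\mathcal U$ be the set of progressively measurable $[-M,M]$-valued functionals of one observation path. It contains the filter feedback laws of [17]. Let $\mathcal U^N$ be the set of such functionals of $(y_1,\dots,y_N)$. For a single agent using $u\in\mathcal U$, the physical measure is denoted by $\mathbb P^u$.

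**Definition 2.1.** A control $u\in\mathcal U$ is an *equilibrium* if, with $\mu_t$ the law of $z(t)$ under $\mathbb P^u$, it minimizes
$$
\mathbb E^v\Big[\int_0^T\Big(\tfrac12v^2+\int K(t,z,x')\mu_t(dx')\Big)dt+g(z(T))\Big]
$$
over $v\in\mathcal U$.

**Definition 2.2.** Let $J_1^N(v;u)$ be the cost of agent 1 when it uses $v$ and all other agents use $u\in\mathcal U$. The *Nash error* of $u$ is
$$
\operatorname{gap}_N(u)=J_1^N(u;u)-\inf_{v\in\mathcal U^N}J_1^N(v;u).
$$

The deviating agent has the same information as in [17, Section 5]. Unlike [17], we do not require controls or deviations to be Lipschitz functions of the filters.

Freezing the observations of the other agents turns $v\in\mathcal U^N$ into an element of $\mathcal U$. The product form of the density then has two consequences which we use without comment. Agents $2,\dots,N$ are independent with law $\mathbb P^u$ whatever $v$ is. Conditionally on them, agent 1 has the law induced by the frozen control.

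The negative results use one further assumption.

- **(H3)** The distributions $p$, $hp$, $h^2p$ and $p'$ are linearly independent.

## 3. The Completely Observed Problem for Small Times

In this section $K=0$. Put $\varepsilon=\sqrt T$ and $\delta=MT$. Divide time by $T$, controls by $M$, the observation and the Brownian motions by $\varepsilon$, and costs by $M^2T$. This multiplies $g$, and later $K$, by positive constants, and we keep the same letters. The problem is now posed on $[0,1]$ with $|u|\le1$ and
$$
dz^u_t=(\delta u_t+\varepsilon^2b(z^u_t))dt+\varepsilon\sigma\,dw_t,\qquad Z_t^u=\mathcal E\Big(\varepsilon\int h(z^u)dy\Big)_t .
$$
Define
$$
a_t=\int_0^tu_r\,dr,\qquad \ell_t(u)=\frac12\int_0^t(u_r^2-1)dr,\qquad \Gamma(u)=Z_1^u\big(g(z_1^u)+\ell_1(u)\big).
$$
Up to an additive constant the cost is $J(u)=\tilde{\mathbb E}\Gamma(u)$. Let $J^*=\inf_{\mathcal U}J$ and $\mathcal Y_t=\sigma(y_r:r\le t)$. Since $\frac12(1-u^2)\le1-|u|$, for $s\le t$ we have
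$$
-\big(t-s-|a_t-a_s|\big)\le\ell_t(u)-\ell_s(u)\le0. \tag{3.1}
$$

In Sections 3 and 4, constants $C$ depend only on $b,h,\sigma,p,\delta$ and on upper bounds for $\varepsilon$ and $\|g\|_{C^3}$. We write $O_1(x)$ for a random variable whose $L^1(\tilde{\mathbb P})$ norm is at most $Cx$.

Gronwall's lemma and Pinsker's inequality give
$$
\sup_t|z_t^u-z_t^v|\le C\int_0^1|u-v|\,dt,\qquad \tilde{\mathbb E}|Z_t^u-1|\le C\varepsilon\sqrt t, \tag{3.2}
$$
$$
\tilde{\mathbb E}|Z_1^u-Z_1^v|\le\Big(\varepsilon^2\,\mathbb E^u\!\int_0^1|h(z^u)-h(z^v)|^2dt\Big)^{1/2}\le Cs\quad\text{if }u=v\text{ on }(s,1]. \tag{3.3}
$$

### 3.1. Dynamic Programming

We represent the value as an infimum of linear functionals of the filter, as is usual under partial observation; see [18], and [7] for a recent use in continuous time. Given a control on $[t,1]$ adapted to the increments $y_\cdot-y_t$, let $q(x)$ be the expected value of $g(z_1)+\ell_1-\ell_t$ when $z_t=x$. Let $\mathcal Q_t$ be the set of all these functions $q$.

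**Lemma 3.1.** *Every $q\in\mathcal Q_t$ satisfies $\|q\|_{C^3}\le C$. For a fixed control, $q$ is a $C$-Lipschitz function of $g$ in the $C^3$ norm. The Hausdorff distance between $\mathcal Q_0$ and $\mathcal Q_t$ in the supremum norm is at most $Ct$.*

*Proof.* Let $X_r=\delta\int_t^ru+\varepsilon\sigma(w_r-w_t)$, $B=(w,y)$ and $\vartheta=(\varepsilon b/\sigma,\varepsilon h)$. By Girsanov's theorem,
$$
q(x)=\tilde{\mathbb E}\big[\mathcal E^x\,(g(x+X_1)+\ell_1-\ell_t)\big],\qquad \mathcal E^x=\mathcal E\Big(\int_t^\cdot\vartheta(x+X)\cdot dB\Big)_1 .
$$
Under $\mathcal E^x\tilde{\mathbb P}$, the ratio $\mathcal E^{x+\theta}/\mathcal E^x$ is the stochastic exponential of a Brownian integral with integrand $\vartheta(x+\theta+X)-\vartheta(x+X)$. For $|\theta|\le1$, this integrand and its $\theta$-derivatives are bounded uniformly in $x$ and $u$. The ratio is therefore a smooth $L^2$-valued function of $\theta$ with uniformly bounded derivatives. This proves the first two claims.

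The dynamics are autonomous, so $\mathcal Q_t$ is the set of costs for the horizon $1-t$. By Itô's formula, truncating or extending a control by a time $t$ changes its cost by at most $Ct$. ∎

Let $\rho_t^u(q)=\tilde{\mathbb E}[Z_t^uq(z_t^u)\mid\mathcal Y_t]$ be the unnormalized filter, and define
$$
S_t(u)=\rho_t^u(1)\,\ell_t(u)+\inf_{q\in\mathcal Q_t}\rho_t^u(q).
$$
This depends only on the restriction of $u$ to $[0,t]$, and $S_0=J^*$.

**Lemma 3.2.** *Let $u\in\mathcal U$, $s\le t$ and $\iota>0$. Then*
$$
S_s(u)\le\tilde{\mathbb E}[S_t(u)\mid\mathcal Y_s]\le\tilde{\mathbb E}[\Gamma(u)\mid\mathcal Y_s].
$$
*There is $u'\in\mathcal U$, equal to $u$ on $[0,s]$, with $\tilde{\mathbb E}[\Gamma(u')\mid\mathcal Y_s]\le S_s(u)+\iota$.*

We call $u'$ an *$\iota$-optimal continuation* of $u$ from time $s$.

*Proof.* Freezing $y$ on $[0,s]$ gives $\tilde{\mathbb E}[\Gamma(u)\mid\mathcal Y_s]=\rho_s^u(1)\ell_s(u)+\rho_s^u(q)$ for a random $q\in\mathcal Q_s$. This is at least $S_s(u)$. The set $\mathcal Q_s$ is bounded and separable for locally uniform convergence. To obtain $u'$, use the control of the first element of a dense sequence that attains the infimum within $\iota$. Finally, if $u''$ is an $\iota$-optimal continuation from time $t$, then
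$$
S_s(u)=S_s(u'')\le\tilde{\mathbb E}[\Gamma(u'')\mid\mathcal Y_s]\le\tilde{\mathbb E}[S_t(u)\mid\mathcal Y_s]+\iota .\qquad∎
$$

### 3.2. Reduction to Two Variables

Let $\mathcal Lq=bq'+\frac12\sigma^2q''$, and set
$$
\Lambda(t,a,y)q=\int\Big[\big(1+\varepsilon yh+\tfrac12\varepsilon^2(y^2-t)h^2\big)q+\delta aq'+\varepsilon^2t\,\mathcal Lq\Big]p\,dx,
$$
$$
F(t,a,y)=\inf_{q\in\mathcal Q_t}\Lambda(t,a,y)q .
$$
The function $F$ is concave and $C$-Lipschitz in $a$.

**Proposition 3.3.** *For all $u\in\mathcal U$ and $t\in(0,1]$,*
$$
\sup_{\|q\|_{C^3}\le1}|\rho_t^u(q)-\Lambda(t,a_t,y_t)q|=O_1(t^{3/2}), \tag{3.4}
$$
$$
S_t(u)=\ell_t(u)+F(t,a_t,y_t)+O_1(t^{3/2}). \tag{3.5}
$$

*Proof.* The left side of (3.4) is bounded in $L^1$, so we may suppose that $t$ is small. Condition on $z_0=x$ and put $Z_t^x=\exp(\varepsilon h(x)y_t-\frac12\varepsilon^2h(x)^2t)$. Under $Z_t^x\tilde{\mathbb P}$, the process $\bar y_r=y_r-\varepsilon h(x)r$ is a Brownian motion on $[0,t]$ independent of $w$. Moreover $Z_t^u/Z_t^x=\mathcal E(\int k\,d\bar y)_t$ with $k_r=\varepsilon(h(z_r)-h(x))$.

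Uniformly in $x$, we have $|k_r|\le C(r+|w_r|)$ and $k_r=\varepsilon^2\sigma h'(x)w_r+O(r+w_r^2)$. For small $t$ the exponential thus has a bounded eighth moment. Its integral equation and Taylor's formula give
$$
Z_t^u/Z_t^x=1+\varepsilon^2\sigma h'(x)\int_0^tw\,d\bar y+O(t^{3/2}),
$$
$$
q(z_t)=q(x)+q'(x)\big(\delta a_t+\varepsilon^2b(x)t+\varepsilon\sigma w_t\big)+\tfrac12\varepsilon^2\sigma^2q''(x)w_t^2+O(t^{3/2}).
$$
The remainders are measured in $L^2(Z_t^x\tilde{\mathbb P})$, and the second is dominated by a variable that does not depend on $q$.

Multiply the expansions and integrate over $w$ with $y$ fixed. Both $w_t$ and $\int_0^t w\,d\bar y$ have conditional mean zero, and $a_t$ is $\mathcal Y_t$-measurable. Hence
$$
\tilde{\mathbb E}[Z_t^uq(z_t)\mid\mathcal Y_t,z_0=x]=Z_t^x\,\big(q+\delta a_tq'+\varepsilon^2t\mathcal Lq\big)(x)+O_1(t^{3/2}).
$$

Let $\xi$ be standard Gaussian and $\mathrm{He}_j$ the Hermite polynomials. Taylor's formula for translates of the Gaussian density gives
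$$
\mathbb E\Big|e^{v\xi-v^2/2}-\sum_{j\le k}\frac{v^j}{j!}\mathrm{He}_j(\xi)\Big|\le C_k|v|^{k+1},\qquad v\in\mathbb R. \tag{3.6}
$$
Apply this to $Z_t^x$, with $k=2$ in the term containing $q(x)$ and $k=0$ in the other two. Integrating against $p$ proves (3.4). Then (3.5) follows from Lemma 3.1 and (3.2). ∎

## 4. Construction of Games without Equilibrium

We assume (H3) in this section. The number $\delta$ is fixed first, and $\varepsilon$ is then taken sufficiently small.

### 4.1. A Three-Parameter Family of Terminal Costs

Define
$$
\mathsf B_0g=\Big(\frac12\int h(x)^i\big(g(x+\delta)-g(x-\delta)\big)p(x)dx\Big)_{i=0,1,2}.
$$

**Lemma 4.1.** *There are $\delta>0$, $g_*\in C_c^\infty$ and a three-dimensional space $\mathsf W\subset C_c^\infty$ such that $\mathsf B_0:\mathsf W\to\mathbb R^3$ is invertible, $\mathsf B_0g_*=0$, and*
$$
\int g_*(x+\delta a)p\,dx\ge\int g_*(x\pm\delta)p\,dx+8(1-|a|),\qquad|a|\le1. \tag{4.1}
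$$

*Proof.* The derivatives of the four distributions in (H3) are also independent. Indeed, a combination of the four with zero derivative is a constant, and testing against dilates of a bump function shows that the constant is zero. Hence there are $g_0,\dots,g_3\in C_c^\infty$ with
$$
\int h^ig_j'\,p\,dx=\mathbf 1_{\{i=j\}}\quad(0\le i\le2,\ 0\le j\le3),\qquad\int g_3''\,p\,dx=-1 .
$$
Let $\mathsf W=\operatorname{span}(g_0,g_1,g_2)$. As $\delta\to0$, $\mathsf B_0g/\delta\to(\int h^ig'p)_i$. For small $\delta$ the map $\mathsf B_0$ is thus invertible on $\mathsf W$, and its zero $\tilde g$ in $g_3+\mathsf W$ tends to $g_3$.

The function $a\mapsto\int\tilde g(x+\delta a)p\,dx$ then takes equal values at $\pm1$, and its second derivative is at most $-\delta^2/2$ on $[-1,1]$. Take $g_*=32\delta^{-2}\tilde g$. ∎

Let $\tau$ be the power of two in $(\varepsilon^{24}/2,\varepsilon^{24}]$, and put
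$$
t_n=2^{-n}\tau,\qquad\eta_n=(9/10)^n\varepsilon^3,\qquad n\ge0 .
$$
Let $\mathcal B$ be the set of polynomials $\lambda(\zeta)$ of degree at most two with $\|\lambda\|_2\le\eta_0$. For $\lambda\in\mathcal B$ define $\beta\in\mathbb R^3$ by
$$
\tau\lambda(y/\sqrt\tau)=\beta_0+\varepsilon\beta_1y+\tfrac12\varepsilon^2\beta_2(y^2-\tau). \tag{4.2}
$$
Then $|\beta_0|\le\varepsilon^3\tau$, $|\beta_1|\le\varepsilon^2\sqrt\tau$ and $|\beta_2|\le2\varepsilon$.

Write $z^\pm,Z^\pm$ for the processes under the constant controls $\pm1$, and let
$$
\mathsf B_\varepsilon g=\Big(\tfrac12\tilde{\mathbb E}\big[h(z_0)^i(g(z_1^+)-g(z_1^-))\big]\Big)_{i=0,1,2}.
$$
Since $\mathsf B_\varepsilon g\to\mathsf B_0g$ as $\varepsilon\to0$, there is a unique $g_\lambda\in g_*+\mathsf W$ with $\mathsf B_\varepsilon g_\lambda=\beta$. It is affine in $\lambda$, and $\sup_{\mathcal B}\|g_\lambda-g_*\|_{C^3}\to0$. From now on $g=g_\lambda$. The estimates of the next two subsections are uniform in $\lambda\in\mathcal B$.

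### 4.2. Comparison with the Constant Controls

Define martingales $A$ and $D$ by $A_t\pm D_t=\tilde{\mathbb E}[\Gamma(\pm1)\mid\mathcal Y_t]$. For a control $u$, put
$$
\chi_t=\operatorname{sgn}a_t,\qquad\Sigma=1-|a_1|=\int_0^1|u_t-\chi_1|\,dt .
$$

**Lemma 4.2.** *For small $\varepsilon$ and every $u\in\mathcal U$,*
$$
\tilde{\mathbb E}[\Gamma(u)\mid\mathcal Y_\tau]\ge A_\tau+\chi_\tau D_\tau+4\tilde{\mathbb E}[\Sigma\mid\mathcal Y_\tau]-O_1(\tau^2). \tag{4.3}
$$
*Moreover,*
$$
D_\tau=\tau\lambda(y_\tau/\sqrt\tau)+O_1(\tau^{3/2}). \tag{4.4}
$$

*Proof. Step 1: a pathwise comparison.* Put $\Sigma^\pm=\int_0^1|u\mp1|dt=|a_1\mp1|$. Let $\Omega_0=\{|z_0|+\sup|w|\le\varepsilon^{-1/4}\}$, and let $\Omega_1$ be the part of $\Omega_0$ on which, for both signs,
$$
\Big|\int_0^1h(z^\pm)dy\Big|\le\varepsilon^{-1/2},\qquad\Big|\int_0^1(h(z^u)-h(z^\pm))dy\Big|\le\varepsilon^{-1/2}(\Sigma^\pm+\tau^2).
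$$
On $\Omega_0$ these integrals have quadratic variations at most $C\varepsilon^{-1/2}$ and $C(\Sigma^\pm)^2$. Apply the exponential martingale inequality, in the second case on each of the $O(\log(1/\varepsilon))$ dyadic ranges of $\Sigma^\pm+\tau^2$. Together with (H0), this gives $\tilde{\mathbb P}(\Omega_1^c)=O(\varepsilon^k)$ for every $k$.

For every control $v$ we have $\tilde{\mathbb E}[Z_1^v\mid z_0,w]=1$, and $\tilde{\mathbb E}[(Z_1^v)^2\mid z_0,w]\le C$ on $\Omega_0$. Therefore
$$
(1+Z_1^u+Z_1^++Z_1^-)\mathbf 1_{\Omega_1^c}=O_1(\tau^2).
$$

On $\Omega_1$ we have
$$
Z_1^\pm=1+O(\varepsilon^{1/2}),\qquad Z_1^u/Z_1^\pm=1+O\big(\varepsilon^{1/2}(\Sigma^\pm+\tau^2)\big),
$$
$$
z_1^\pm=z_0\pm\delta+O(\varepsilon^{3/4}),\qquad z_1^u-z_1^\pm=\delta(a_1\mp1)+O(\varepsilon^2\Sigma^\pm).
$$
Since $|\ell_1(u)|\le\Sigma^\pm$, it follows that on $\Omega_1$
$$
\Gamma(u)-\Gamma(\pm1)=g_*(z_0+\delta a_1)-g_*(z_0\pm\delta)+\ell_1(u)+o(1)(\Sigma^\pm+\tau^2),
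$$
where $o(1)\to0$ uniformly as $\varepsilon\to0$. Choose the sign $\chi_1$ and condition on $\mathcal Y_1$. By (3.1) and (4.1),
$$
\tilde{\mathbb E}[\Gamma(u)\mid\mathcal Y_1]\ge A_1+\chi_1D_1+6\Sigma-O_1(\tau^2). \tag{4.5}
$$

*Step 2: the size of $D$.* We claim that for every $k$, uniformly in $t\in[\tau,1]$,
$$
\tilde{\mathbb E}\big(|D_t|-\varepsilon^{1/2}t\big)^+=O(\varepsilon^k). \tag{4.6}
$$
The processes $z^\pm$ are independent of $y$. Apply (3.6) to $Z_t^\pm$ conditionally on $z^\pm$. Up to an $L^1$ error $O(\varepsilon^{k+1})$, the variable $D_t$ equals
$$
\hat D_t=\beta_0+\sum_{j=1}^k\varepsilon^j\int_{r_1<\dots<r_j<t}\varphi_j\,dy_{r_1}\cdots dy_{r_j},\qquad\varphi_j=\frac12\sum_\pm\pm\,\tilde{\mathbb E}\Big[g(z_1^\pm)\prod_{i\le j}h(z^\pm_{r_i})\Big].
$$
The kernels are bounded and $|\varphi_1(r)-\beta_1|\le C\sqrt r$. By the bounds on $\beta_0$ and $\beta_1$, the $L^l$ norm of $\hat D_t$ is at most $C_{k,l}\,\varepsilon t$ for every $l$. Now (4.6) follows from $(|x|-c)^+\le|x|^l/c^{l-1}$ with $l=2k$.

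*Step 3: late decisions.* With sums over the powers of two $t\in[\tau,1/2]$,
$$
\chi_1D_1=\chi_\tau D_\tau+\sum_t\chi_t(D_{2t}-D_t)+\Big[(\chi_1-\chi_\tau)D_\tau+\sum_t(\chi_1-\chi_t)(D_{2t}-D_t)\Big].
$$
The first sum has mean zero given $\mathcal Y_\tau$. Also,
$$
\chi_t\ne\chi_1\quad\Longrightarrow\quad\Sigma\ge t-\chi_1a_t\ge t. \tag{4.7}
$$
Only times $t\le\Sigma$ contribute to the bracket, and these times sum to at most $2\Sigma$. By (4.6), the bracket is at most $C\varepsilon^{1/2}\Sigma+O_1(\tau^2)$ in absolute value. Substituting in (4.5) proves (4.3).

*Step 4: proof of (4.4).* Let $q_t^\pm\in\mathcal Q_t$ be the costs of the constant controls. Then $A_\tau\pm D_\tau=\rho_\tau^{\pm1}(q_\tau^\pm)$. By Itô's formula and Lemma 3.1,
$$
q_0^\pm=q_\tau^\pm+\tau\big(\pm\delta(q_\tau^\pm)'+\varepsilon^2\mathcal Lq_\tau^\pm\big)+O(\tau^{3/2})
$$
uniformly in $x$. Hence (3.4) gives
$$
A_\tau\pm D_\tau=\int\big(1+\varepsilon y_\tau h+\tfrac12\varepsilon^2(y_\tau^2-\tau)h^2\big)q_0^\pm\,p\,dx+O_1(\tau^{3/2}).
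$$
Subtract, and use $\mathsf B_\varepsilon g=\beta$ and (4.2). ∎

### 4.3. A Recursion over Dyadic Times

The errors in Lemma 4.2 are small but do not vanish, so that lemma cannot decide what happens at time zero. To pass below the scale $\tau$, define for $|\alpha|\le1$
$$
f_n(\alpha)(\zeta)=t_n^{-1}F(t_n,\alpha t_n,\zeta\sqrt{t_n}),
$$
and the following functions of $\zeta$:
$$
\bar f_n=\frac{f_n(1)+f_n(-1)}2,\quad d_n=\frac{f_n(1)-f_n(-1)}2,\quad G_n=f_n(0)-\bar f_n,\quad R_n=(1+|d_n|-G_n)^+ .
$$
Here $d_n$ measures the preference between the two directions, and $G_n$ the loss from having chosen neither. Since $F$ is Lipschitz and concave in $a$, the functions $d_n,G_n,R_n$ are bounded by $C$, and
$$
f_n(\alpha)\ge\bar f_n+\alpha d_n+(1-|\alpha|)G_n. \tag{4.8}
$$

Let $\mathsf P\varphi(\zeta)=\mathbb E\varphi((\zeta+\xi)/\sqrt2)$, with $\xi$ standard Gaussian. This Mehler operator multiplies $\mathrm{He}_j$ by $2^{-j/2}$. Nelson's hypercontractivity theorem [14] gives
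$$
\|\mathsf P\varphi\|_2\le\|\varphi\|_{3/2}. \tag{4.9}
$$
Put
$$
\Delta_n=d_{n+1}-2\mathsf Pd_n,\qquad H_0=(4-G_0)^+,\qquad H_{n+1}=(\mathsf PG_n-G_{n+1})^+ .
$$

**Lemma 4.3.** *For small $\varepsilon$ and all $n\ge0$,*
$$
\|d_0-\lambda\|_2\le C\varepsilon^4,\qquad\|H_0\|_2\le\eta_0+C\varepsilon^4, \tag{4.10}
$$
$$
\|\Delta_n\|_2\le\|\mathsf PR_n\|_2+Ct_n^{1/4},\qquad\|H_{n+1}\|_2\le\|d_n\|_2+\|\mathsf PR_n\|_2+Ct_n^{1/4}. \tag{4.11}
$$

*Proof.* Apply (4.3) to $\tau^2$-optimal continuations from time $\tau$ of the constant controls $\pm1$ and $0$. Since $S_\tau(\pm1)\le A_\tau\pm D_\tau$ and $\Sigma\ge\tau-|a_\tau|$, we get
$$
S_\tau(\pm1)=A_\tau\pm D_\tau+O_1(\tau^2),\qquad S_\tau(0)\ge A_\tau-|D_\tau|+4\tau-O_1(\tau^2).
$$
By (3.5) and (4.4), both $d_0-\lambda$ and $(4-|d_0|-G_0)^+$ have $L^1$ norm at most $C\tau^{1/2}$. Their $L^4$ norms are bounded, so their $L^2$ norms are at most $C\tau^{1/6}\le C\varepsilon^4$. This proves (4.10).

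Now let $t=t_n$, $s=t/2$ and $\alpha=a_t/t$. Conditioning a function of $y_t/\sqrt t$ on $\mathcal Y_s$ amounts to applying $\mathsf P$ and evaluating at $y_s/\sqrt s$. Write $\lesssim$ for an inequality which holds up to an $L^1$ error $Ct^{1/2}$. We apply Lemma 3.2 and (3.5) in three ways.

First, the constant controls give
$$
f_{n+1}(\pm1)\lesssim2\mathsf Pf_n(\pm1). \tag{4.12}
$$

Second, take a $t^2$-optimal continuation of the control $+1$ from time $s$. Then $0\le\alpha\le1$, and (3.1) and (4.8) give
$$
f_n(\alpha)+\ell_t/t\ge f_n(1)+(1-\alpha)(G_n-d_n-1)\ge f_n(1)-R_n .
$$
The control $-1$ is treated in the same way. Thus $2\mathsf P(f_n(\pm1)-R_n)\lesssim f_{n+1}(\pm1)$. With (4.12), this yields $|\Delta_n|\lesssim\mathsf PR_n$.

Third, take a $t^2$-optimal continuation of the control $0$ from time $s$. Then $|\alpha|\le\frac12$ and
$$
f_n(\alpha)+\frac{\ell_t-\ell_s}t\ge\bar f_n+\frac{G_n-|d_n|}2+\big(\tfrac12-|\alpha|\big)(G_n-1)\ge\bar f_n+\frac{G_n-|d_n|-R_n}2 .
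$$
Thus $2\mathsf P\bar f_n+\mathsf P(G_n-|d_n|-R_n)\lesssim f_{n+1}(0)$. With (4.12), this yields $H_{n+1}\lesssim\mathsf P|d_n|+\mathsf PR_n$.

The inequalities obtained for $|\Delta_n|$ and $H_{n+1}$ involve only functions bounded by $C$. The amounts by which they fail are therefore bounded, and have $L^2$ norm at most $Ct^{1/4}$. This proves (4.11). ∎

### 4.4. The Fixed Point Argument and the Main Result

**Proposition 4.4.** *For every small $\varepsilon$ there is $\lambda\in\mathcal B$ such that, for all $n\ge0$,*
$$
\|d_n\|_2\le\eta_n,\qquad\|(3-G_n)^+\|_2\le10\eta_n. \tag{4.13}
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto polynomials of degree at most two. On its range $2\mathsf P$ has eigenvalues $2,\sqrt2,1$, so its inverse $\mathsf T$ there has norm one. On the kernel of $\Pi$ the norm of $2\mathsf P$ is $2^{-1/2}$.

Let $[\,\cdot\,]_j$ be the radial retraction onto the ball of radius $\eta_j/100$, and define
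$$
\Theta(\lambda)=\Pi d_0+\sum_{j\ge0}\mathsf T^{j+1}[\Pi\Delta_j]_j .
$$
By Lemma 3.1, each $d_n$ depends continuously on $\lambda$ in $L^2$. The series converges uniformly, so $\Theta$ is continuous. By (4.10),
$$
\|\lambda-\Theta(\lambda)\|_2\le C\varepsilon^4+\eta_0/10\le\eta_0 .
$$
Brouwer's theorem, applied to $\lambda\mapsto\lambda-\Theta(\lambda)$, gives $\lambda\in\mathcal B$ with $\Theta(\lambda)=0$. Fix this $\lambda$.

We prove by induction on $n$ that
$$
\|\Delta_j\|_2\le\eta_j/100\quad(j<n),\qquad\|H_j\|_2\le2\eta_j\quad(j\le n), \tag{4.14}
$$
and obtain (4.13) along the way. For $n=0$, (4.14) follows from (4.10). Assume it for $n$.

The retractions of index $j<n$ have no effect, and $\mathsf T^n\Pi d_n=\Pi d_0+\sum_{j<n}\mathsf T^{j+1}\Pi\Delta_j$. Hence $\Theta(\lambda)=0$ gives
$$
\Pi d_n=-\sum_{j\ge n}\mathsf T^{j+1-n}[\Pi\Delta_j]_j,\qquad\|\Pi d_n\|_2\le\eta_n/10 .
$$
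The numbers $x_j=\|d_j-\Pi d_j\|_2$ satisfy $x_0\le C\varepsilon^4$ and $x_{j+1}\le2^{-1/2}x_j+\eta_j/100$ for $j<n$. So $x_n\le\eta_n/10$, and the first bound in (4.13) holds.

Next, $G_n\ge4-\sum_{j\le n}\mathsf P^{n-j}H_j$. The sum has mean at most $20\eta_0\le1$. Its deviation from its mean has $L^2$ norm at most $2\sum_{j\le n}2^{-(n-j)/2}\eta_j\le10\eta_n$. This gives the second bound in (4.13).

Finally, let $Y=|d_n|+(3-G_n)^+$. Then $R_n\le(Y-2)^+\le Y^{4/3}$, so (4.9) gives
$$
\|\mathsf PR_n\|_2\le\|Y\|_2^{4/3}\le(11\eta_n)^{4/3}\le C\varepsilon\eta_n .
$$
Since $2^{-1/4}<9/10$, we also have $t_n^{1/4}\le\varepsilon^3\eta_n$. For $\varepsilon$ small, independently of $n$, (4.11) now gives (4.14) for $n+1$. ∎

We keep this $\lambda$ from now on. The next proposition says that both directions are optimal in the limit, and that a nearly optimal agent must choose between them early.

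**Proposition 4.5.** *The following hold for every $n\ge0$.*

(i) *There are controls $u^{\pm,n}$, equal to $\pm1$ on $[0,t_n]$, with $J(u^{\pm,n})\le J^*+C\eta_nt_n$.*

(ii) *Every $u\in\mathcal U$ satisfies $\tilde{\mathbb E}\int_0^1|u_t-\chi_{t_n}|dt\le C\varepsilon^3+C(J(u)-J^*)/t_n$.*

(iii) *If $J(u)=J^*$, then $\tilde{\mathbb E}\int_0^1|u_t-\chi|dt\le C\varepsilon^3$ for a deterministic $\chi\in\{-1,1\}$.*

*Proof.* Put $\alpha_n=a_{t_n}/t_n$, and let $e_n$ be the Gaussian mean of $\bar f_n$. By (3.1) and (4.8),
$$
f_n(\alpha_n)+\ell_{t_n}/t_n\ge\bar f_n-|d_n|-(3-G_n)^++2(1-|\alpha_n|).
$$
Lemma 3.2, (3.5) and (4.13) therefore give, for all $u$,
$$
J(u)\ge t_n\big(e_n+2\tilde{\mathbb E}(1-|\alpha_n|)-C\eta_n\big),\qquad J^*\le\tilde{\mathbb E}S_{t_n}(\pm1)\le t_n(e_n+C\eta_n).
$$
Taking $\eta_nt_n$-optimal continuations of $\pm1$ proves (i).

Write $E=J(u)-J^*$. If $\chi_{t_{n+1}}\ne\chi_{t_n}$, then $|\alpha_n|\le\frac12$. The last display thus implies
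$$
\tilde{\mathbb P}(\chi_{t_{n+1}}\ne\chi_{t_n})\le C\eta_n+E/t_n. \tag{4.15}
$$
Also $J^*\le A_0$, so (4.3) and (4.4) give $\tilde{\mathbb E}\Sigma\le C\eta_0\tau+E$. By (4.7), $\tilde{\mathbb P}(\chi_\tau\ne\chi_1)\le C\eta_0+E/\tau$. Adding (4.15) over the indices below $n$ proves (ii).

If $E=0$, then (4.15) and the Borel–Cantelli lemma show that $\chi_{t_n}$ converges almost surely. By Blumenthal's zero–one law the limit is deterministic. Letting $n\to\infty$ in (ii) proves (iii). ∎

We state the main result in the original variables of Section 2.

**Theorem 4.6 (Main Result).** *Assume (H0), (H1) and (H3). There are $\delta,T_0>0$ with the following property. For every $T\in(0,T_0]$, with $M=\delta/T$, there are $g\in C_c^\infty(\mathbb R)$ and a Lipschitz function $\bar m$ on $[0,T]$ such that, for every $\kappa>0$, the game with*
$$
K(t,x,x')=\kappa\,(\tanh x-\bar m(t))(\tanh x'-\bar m(t))
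$$
*has no equilibrium in $\mathcal U$.*

The kernel is positive semidefinite, so the coupling is monotone in the sense of [11].

*Proof.* We continue in the rescaled variables. Let $m^u(t)=\mathbb E^u\tanh z_t$, and define $\phi_0,\phi_1$ by
$$
\phi_0(t)\pm\phi_1(t)=\int\tanh(x\pm\delta t)\,p\,dx .
$$
These functions do not depend on $\varepsilon$, and $\|\phi_1\|>0$.

Suppose that $\chi$ is a $\mathcal Y_1$-measurable sign with $\tilde{\mathbb E}\int_0^1|u-\chi|dt\le\varepsilon$. By (3.2) and the independence of $z_0$ and $y$ under $\tilde{\mathbb P}$, uniformly in $t$,
$$
m^u=\phi_0+\phi_1\tilde{\mathbb E}\chi+O(\varepsilon),\qquad\mathbb E^u[\chi\tanh z_t]=\phi_1(t)+\phi_0(t)\tilde{\mathbb E}\chi+O(\varepsilon). \tag{4.16}
$$

The functions $m^u$ are uniformly Lipschitz by Itô's formula. Along a subsequence, $m^{u^{\pm,n}}$ therefore converges uniformly to limits $m^\pm$. Proposition 4.5(i), (ii) and (4.16) give $m^\pm=\phi_0\pm\phi_1+O(\varepsilon)$. Define
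$$
\bar m=\tfrac12(m^++m^-)=\phi_0+O(\varepsilon).
$$

Suppose that $u$ is an equilibrium. It then minimizes $v\mapsto J(v)+\kappa\langle m^v-\bar m,m^u-\bar m\rangle$. Compare $u$ with $u^{+,n}$ and $u^{-,n}$, average the two inequalities, and pass to the limit. We obtain
$$
J(u)+\kappa\|m^u-\bar m\|^2\le J^* .
$$
Hence $J(u)=J^*$ and $m^u=\bar m$. But Proposition 4.5(iii) and (4.16) then give $\|m^u-\bar m\|\ge\|\phi_1\|-C\varepsilon>0$, a contradiction. ∎

## 5. The Optimal Order in the $\epsilon$-Nash Property

The games of Theorem 4.6 still have approximate equilibria, because agents can use their early observation noise as a coin. An agent who sees all observations also sees the outcomes of these coins, and can move in the less crowded direction. We show that no common control law avoids this loss.

**Theorem 5.1.** *If $T_0$ is small enough, then for each game of Theorem 4.6 there are $c_1,c_2>0$ such that, for all large $N$,*
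$$
\frac{c_1}{\sqrt N}\le\inf_{u\in\mathcal U}\operatorname{gap}_N(u)\le\frac{c_2}{\sqrt N}.
$$
*The upper bound is achieved by control laws against which deviations in $\mathcal U$ gain only $O(1/N)$.*

*Proof.* We use the rescaled variables. Constants may now depend on $\varepsilon$ and $\kappa$, except those in terms written $O(\varepsilon)$. For $u,v\in\mathcal U$,
$$
J_1^N(v;u)=J(v)+\kappa\langle m^v-\bar m,m^u-\bar m\rangle+O(1/N). \tag{5.1}
$$
Choose $n=n(N)$ so large that $J(u^{\pm,n})\le J^*+1/N$ and $\|m^{u^{\pm,n}}-m^\pm\|\le1/N$. For $s>0$ let $v^{\pm}=u^{\pm,n}\mathbf 1_{\{t>s\}}$. Put $\varpi=\frac12(m^+-m^-)=\phi_1+O(\varepsilon)$. By (3.2) and (3.3),
$$
J(v^\pm)\le J^*+C(s+1/N),\qquad\|m^{v^\pm}-\bar m\mp\varpi\|\le C(s+1/N). \tag{5.2}
$$

*Upper bound.* Let $u$ equal $v^+$ if $y_s\ge0$ and $v^-$ otherwise. For every integrable $X$, reverse martingale convergence and Blumenthal's law give $\tilde{\mathbb E}[X\mathbf 1_{\{y_s\ge0\}}]\to\frac12\tilde{\mathbb E}X$ as $s\to0$. With (3.2) and (3.3), this shows that $(J(u),m^u)$ converges to the average of the corresponding pairs for $u^{+,n}$ and $u^{-,n}$.

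For small $s$ we thus have $J(u)\le J^*+2/N$ and $\|m^u-\bar m\|\le2/N$. By (5.1), $J_1^N(u;u)\le J^*+C/N$, and deviations in $\mathcal U$ gain $O(1/N)$. For $v\in\mathcal U^N$, conditioning on the other agents gives
$$
J_1^N(v;u)\ge J^*-2\kappa\,\mathbb E\Big\|\frac1N\sum_{j\ge2}(\tanh z_j-\bar m)\Big\|-\frac CN\ge J^*-\frac C{\sqrt N}.
$$

*Lower bound.* Suppose that it fails. Then there are controls $u=u_N$ such that, along a subsequence,
$$
\theta_N:=\sqrt N\big(\operatorname{gap}_N(u)+1/N\big)\to0 .
$$
Averaging (5.1) over the deviations $u^{\pm,n}$ gives
$$
J(u)-J^*+\kappa\|m^u-\bar m\|^2\le C\theta_N/\sqrt N. \tag{5.3}
$$
Choose $s$ among the times $t_k$, within a factor two of $\sqrt{\theta_N/N}$. Then $s=o(N^{-1/2})$ and $(J(u)-J^*)/s\to0$.

Let $\chi=\chi_s$ be the direction taken by $u$ at time $s$. By Proposition 4.5(ii), (4.16) applies for large $N$. Since $\|m^u-\bar m\|\to0$, its first identity gives $\tilde{\mathbb E}\chi=O(\varepsilon)$, and hence $\mathbb E^u\chi=O(\varepsilon)$. For $Y=\langle\varpi,\tanh z-\bar m\rangle$, its second identity then gives
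$$
\operatorname{Cov}^u(\chi,Y)=\|\phi_1\|^2+O(\varepsilon)\ge\tfrac12\|\phi_1\|^2,\qquad\tfrac12\le\operatorname{Var}^u\chi\le1 .
$$
As $\chi$ takes two values, $\mathbb E^u[Y\mid\chi]$ is affine in $\chi$, with slope at least $\frac12\|\phi_1\|^2$.

Let $(\chi^j,Y^j)$ be these variables for agent $j$, and put
$$
W=\frac1N\sum_{j\ge2}\mathbb E[Y^j\mid\chi^j].
$$
The summands are independent, bounded and identically distributed, with variance bounded below. Comparing second and fourth moments gives $\mathbb E|W|\ge\frac12\mathbb E|W-\mathbb EW|\ge cN^{-1/2}$ for some $c>0$.

Let agent 1 use $v^-$ if $W\ge0$ and $v^+$ otherwise. This defines $v\in\mathcal U^N$, because both controls vanish on $[0,s]$ and $W$ is known at time $s$. Conditioning on the other agents and using (5.2),
$$
J_1^N(v;u)\le J^*-\kappa\,\mathbb E\Big[\operatorname{sgn}(W)\frac1N\sum_{j\ge2}Y^j\Big]+C\Big(s+\frac1N\Big)=J^*-\kappa\,\mathbb E|W|+o(N^{-1/2}).
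$$
On the other hand, $J_1^N(u;u)\ge J^*-C/N$ by (5.1). Thus $\liminf\theta_N\ge\kappa c>0$, a contradiction. ∎

## 6. The Integrator with a Linear Sensor

Let $b=0$ and $h(x)=x$. For a Gaussian prior, Wonham's separation argument [19] reduces the game to a nondegenerate completely observed one, to which the standard fixed point method applies [11]. We include the argument because the Nash error is needed for deviations in $\mathcal U^N$.

**Proposition 6.1.** *Let $b=0$, $h(x)=x$, and let $p$ be a Gaussian density. For all $T,M>0$ and all $(g,K)$ satisfying (H2), there is an equilibrium $u$ with $\operatorname{gap}_N(u)=O(1/N)$.*

*Proof.* Under any $v\in\mathcal U$, the conditional law of $z(t)$ is Gaussian with mean $\hat z_t$ and variance $\gamma_t$, where
$$
d\hat z=v\,dt+\gamma_t\,dI,\qquad\dot\gamma=\sigma^2-\gamma^2,
$$
and $I=y-\int\hat z\,dt$ is a Brownian motion [12, Chapters 11–12]. Since $\gamma_0>0$, we have $\inf\gamma_t>0$.

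Let $\bar K(t,\cdot,x')$ and $\bar g$ be the convolutions of $K(t,\cdot,x')$ and $g$ with the centered Gaussian laws of variances $\gamma_t$ and $\gamma_T$. For a continuous flow $\mu$, put $L^\mu(t,x)=\int\bar K(t,x,x')\mu_t(dx')$ and consider
$$
\partial_t\Phi+\tfrac12\gamma_t^2\partial_{xx}\Phi+\min_{|a|\le M}\big(a\,\partial_x\Phi+\tfrac12a^2\big)+L^\mu=0,\qquad\Phi(T,\cdot)=\bar g .
$$
The Hamiltonian and its derivative are Lipschitz. Duhamel's formula and the heat kernel gradient estimate give a classical solution with $\partial_x\Phi$ and $\partial_{xx}\Phi$ bounded uniformly in $\mu$. They also show that $\partial_x\Phi$ depends continuously on $L^\mu$ in the supremum norm.

The minimizer $a^\mu(t,x)$ is the projection of $-\partial_x\Phi$ onto $[-M,M]$, and is Lipschitz in $x$. The closed loop filter equation driven by $y$ thus has a strong solution, and defines an optimal control in $\mathcal U$. The induced map on flows is continuous. Its values have uniformly bounded second moments and are uniformly $\frac12$-Hölder in time for the 1-Wasserstein distance. Schauder's theorem gives an equilibrium $u$ with flow $\mu$, and $J_1^N(u;u)=\Phi(0,\hat z_0)+O(1/N)$.

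Let agent 1 deviate to $v\in\mathcal U^N$, and put
$$
Q^2=\int_0^T|v-a^\mu(t,\hat z_t)|^2dt,\qquad\Xi_t(x)=\frac1N\sum_{j\ge2}\big(\bar K(t,x,z_j(t))-L^\mu(t,x)\big).
$$
Condition on the other agents and apply Itô's formula to $\Phi$. Strong convexity in the control gives
$$
J_1^N(v;u)\ge\Phi(0,\hat z_0)+\tfrac12\mathbb EQ^2+\mathbb E\int_0^T\Xi_t(\hat z_t)dt-C/N .
$$
The innovation $I$ is a Brownian motion conditionally on the other agents, so it is independent of them. The same holds for the solution of $d\hat z^*=a^\mu(t,\hat z^*)dt+\gamma_tdI$ with $\hat z_0^*=\hat z_0$. Hence $\mathbb E\,\Xi_t(\hat z_t^*)=0$.

Gronwall's lemma gives $|\hat z_t-\hat z_t^*|\le CQ\le C'$. By independence and the Sobolev inequality on an interval,
$$
\mathbb E\sup_{|x|\le C'}|\partial_x\Xi_t(\hat z_t^*+x)|^2\le C/N .
$$
Therefore
$$
J_1^N(v;u)-\Phi(0,\hat z_0)\ge\tfrac12\mathbb EQ^2-C(\mathbb EQ^2/N)^{1/2}-C/N\ge-C''/N .\qquad∎
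$$

**Theorem 6.2.** *Let $b=0$ and $h(x)=x$, and assume (H0). The following are equivalent, where "every game" refers to all $T,M>0$ and all $(g,K)$ satisfying (H2).*

(a) *The density $p$ is Gaussian.*

(b) *Every game has an equilibrium in $\mathcal U$.*

(c) *Every game satisfies $\inf_{u\in\mathcal U}\operatorname{gap}_N(u)=O(1/N)$.*

(d) *Every game satisfies $\inf_{u\in\mathcal U}\operatorname{gap}_N(u)=o(N^{-1/2})$.*

*The equivalence remains true if only positive semidefinite kernels $K$ are admitted.*

*Proof.* By Proposition 6.1, (a) implies the other statements. By Theorems 4.6 and 5.1, each of those implies that (H3) fails. The functions $p,xp,x^2p$ are independent, so in that case $p'=(c_0+c_1x+c_2x^2)p$ for some constants. Hence $p$ is a multiple of $\exp(c_0x+c_1x^2/2+c_2x^3/3)$. Integrability forces $c_2=0$ and $c_1<0$. ∎

**Remark 6.3.** The proof of Proposition 6.1 also applies to completely observed states with any prior, using $z$ in place of $\hat z$, the diffusion coefficient $\sigma$, and no convolution. For the integrator, the failures in Theorems 4.6 and 5.1 are therefore caused by partial observation.

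## 7. Comparison with the Smoothness Assumption on the HJB Equation

Our examples do not contradict the conditional theorems of [17], where the value function is identified with the $C^{1,2}$ solution postulated in assumption (A9). We now examine that assumption directly. For $K=0$, let $V(\theta)$ be the optimal cost when the prior is $p(\cdot-\theta)$. In rescaled variables,
$$
V(\theta)=\inf_{q\in\mathcal Q_0}\int q(x+\theta)p(x)dx .
$$
When $p'$ belongs to the weighted $L^1$ space of [17], Fréchet differentiability of the value function at $p$ would make $V$ differentiable at zero.

**Theorem 7.1.** *Assume (H0) and (H1).*

(i) *Under (H3), with $T$, $M$ and $g$ as constructed in Theorem 4.6, $V$ is not differentiable at zero.*

(ii) *If $p'\in\operatorname{span}(p,hp)$, then $V$ is differentiable at zero for all $T,M>0$ and $g\in C_b^\infty$.*

(iii) *Suppose that $|h(x)|\to\infty$ as $|x|\to\infty$, and that the law of $h(z(0))$ is not concentrated on two points. Then $V$ is differentiable at zero for all $T,M,g$ if and only if $p(x)$ is proportional to $\exp(c_0x+c_1\int_0^xh)$ for some constants $c_0,c_1$.*

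*Proof.* (i) By (4.13), for large $n$ there is $\zeta_n\in[-1,1]$ with $G_n(\zeta_n)\ge2$. Choose $q_n^\pm\in\mathcal Q_{t_n}$ attaining $F(t_n,\pm t_n,\zeta_n\sqrt{t_n})$ within $t_n$. Using both as competitors at $a=0$ gives
$$
2\le G_n(\zeta_n)\le1+\frac\delta2\int(q_n^--q_n^+)'p\,dx .
$$
By Lemma 3.1, $\int q_n^\pm p\le V(0)+C\sqrt{t_n}$ and $V(\pm\theta)\le\int q_n^\pm(x\pm\theta)p\,dx+Ct_n$. Expanding in $\theta>0$ and letting $n\to\infty$,
$$
V(\theta)+V(-\theta)-2V(0)\le-2\theta/\delta+C\theta^2 .
$$
This excludes differentiability.

(ii) Replace each $\mathcal Q_t$ by its closure in $C^2_{\rm loc}$, which is compact by Lemma 3.1. This changes neither $F$ nor $V$, and preserves the bound on the Hausdorff distance. Let $q_1,q_2$ both attain $V(0)=J^*$. Approximate them within $Ct$ by elements of $\mathcal Q_t$. Lemma 3.2 and (3.5) give
$$
J^*\le\tilde{\mathbb E}S_t(0)\le J^*+\varepsilon\,\tilde{\mathbb E}\min_{i=1,2}\Big(y_t\int hq_ip\Big)+Ct=J^*-\varepsilon\sqrt{\frac t{2\pi}}\,\Big|\int h(q_1-q_2)p\Big|+Ct .
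$$
Letting $t\to0$ shows that $q_1-q_2$ annihilates $hp$. It also annihilates $p$, and hence $p'$. All minimizers thus have the same value of $\int q'p$. The one-sided derivatives of $V$ at zero are the extreme values of $\int q'p$ over the minimizers, by Danskin's theorem [6], so they agree.

(iii) Here $p,hp,h^2p$ are independent. If (H3) fails, then $p$ is a multiple of $\exp\int_0^x(c_0+c_1h+c_2h^2)$, and integrability forces $c_2=0$. Exactly one of (i) and (ii) therefore applies. ∎

## 8. Conclusions

For a scalar agent with additive control, an informative sensor and a weak monotone coupling do not guarantee an observation-adapted mean field equilibrium. Under assumptions on the data alone, the order $N^{-1/2}$ for a common control law cannot be improved against deviations that use all observations. For the linearly observed integrator, both obstructions occur for every non-Gaussian prior density with all moments, and neither occurs for a Gaussian one.

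The costs in our examples are tuned, and we do not claim that nonexistence persists on an open set of costs. The construction also uses a short horizon and a large control set, and Theorem 5.1 does not cover agents who use different control laws or private randomization; for the role of randomization in large anonymous games see [15]. We do not know whether equilibria exist for all costs when the sensor is nonlinear and the prior is one of the exceptional densities in Theorem 7.1(iii).
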